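# How Many Singular Vectors Survive Double Random Projection?

Claude

*Autonomous unpublished manuscript*

**Abstract**—An image $A$ is observed only through $P_1^TA$ and $AP_2$, where $P_1$ and $P_2$ have $k_1\ge k_2$ columns and are chosen independently of $A$. We ask how many singular vectors of $A$ can be recovered individually. Consider images of sufficiently large dimensions whose singular values are at most $2i^{-s}$, with $s>1/2$, and whose first $2J$ gaps are at least half those of the sequence $i^{-s}$. For $J\le k_2$, we determine the minimax error of recovering all of the first $J$ left, or right, singular vectors, up to constants depending on $s$. At a small fixed tolerance and for large $k_2$, the number of recoverable pairs has order
$$\min\big\{k_2,\ (k_1k_2^{2s}/\log k_2)^{1/(2s+2)}\big\}.$$
The lower bound on the error covers all such projection matrices and all reconstruction methods. It is attained with Gaussian projections by a non-iterative algorithm, which is the usual single-pass SVD when $k_1=2k_2+1$.

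**Index Terms**—double random projection, singular vectors, compressible matrices, single-pass SVD, minimax error.

## I. INTRODUCTION

Double random projection (DRP) records an image $A\in\mathbb R^{m\times n}$ as
$$B_1=P_1^TA,\qquad B_2=AP_2,\tag{1}$$
with $P_1\in\mathbb R^{m\times k_1}$ and $P_2\in\mathbb R^{n\times k_2}$. Zhang and Plemmons [1, Alg. 2] estimate the singular-value decomposition (SVD) $A=\sum_i\sigma_iu_iv_i^T$ by that of
$$\hat A=Q(P_1^TQ)^\dagger B_1,\tag{2}$$
where $Q$ is an orthonormal basis computed from $B_2$. In their experiment with $\sigma_i=i^{-2}$, about 40 of the 100 computed singular vectors agree with the true ones. What determines this number, and could other projections or another algorithm do much better?

Formula (2), now called the generalized Nyström approximation, belongs to a long line of work [2]–[6]. Most of its theory concerns norms of $A-\hat A$, including the sharp Frobenius bounds of Epperly and Webber [7]. Saibaba [8] and Dong, Martinsson and Nakatsukasa [9] bound angles between subspaces for methods that read $A$ more than once. Lazzarino, Al Daas and Nakatsukasa [10] study the extracted singular values. Bhattacharjee, Musco and Rutkowski [11] approximate outlying eigenvectors from sampled columns.

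For an individual singular vector of (2), the best guarantee we know combines a spectral-norm bound with Wedin's theorem [12]. Suppose $\sigma_i=i^{-s}$ and both projection sizes have order $k$. The spectral error is at least of order $k^{-s}$, and the $J$th gap has order $J^{-s-1}$. That argument therefore stops at $J\asymp k^{s/(s+1)}$. We show that, on a class of matrices around this power law, the true limit is
$$J\asymp k^{(2s+1)/(2s+2)}(\log k)^{-1/(2s+2)}.\tag{3}$$

That random errors improve on Wedin's bound is a known principle; see O'Rourke, Vu and Wang [13]. We use the weighted perturbation method of Jirak and Wahl [14], [15]. Applied directly, it falls short of (3), because the tail of $A$ can shift the computed singular values by many gaps. We separate the error into two parts. One is small in the right Gram matrix, and the other is nearly a multiple of the identity in the left Gram matrix.

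Section II gives the algorithm and the matching bounds. Section III works out examples, and Section IV concludes. The longer proofs are in the appendices.

## II. METHOD

We write $\|\cdot\|$ for the spectral or Euclidean norm, and angles are angles between lines. A Gaussian matrix has independent $\mathcal N(0,1)$ entries.

### A. A Balanced Double Random Projection SVD

Let $Q\in\mathbb R^{m\times k}$ have orthonormal columns, and complete it to an orthogonal matrix $[Q,Q_\perp]$. Put
$$S=Q^TA,\quad R=Q_\perp^TA,\quad \Gamma=P_1^TQ,\quad H=P_1^TQ_\perp .$$
Then $A^TA=S^TS+R^TR$ and $B_1=\Gamma S+HR$. Formula (2) estimates $S$ by least squares and discards the residual. We keep a multiple of it.

**Algorithm 1:** Balanced DRP-SVD

**Input:** $B_1$, $B_2$ and $P_1$, with $k_1\ge3$.

1. Set $k=\min\{k_2,\lfloor (k_1-1)/2\rfloor\}$. Find $k$ orthonormal columns $Q$ whose span contains the first $k$ columns of $B_2$.
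2. With $\Gamma=P_1^TQ$, form
$$Y=\begin{bmatrix}\Gamma^\dagger B_1\\ \theta(I-\Gamma\Gamma^\dagger)B_1\end{bmatrix},\qquad \theta^2=\frac{k_1-2k-1}{(k_1-k)(k_1-k-1)}.\tag{4}$$

**Output:** the right singular vectors $\hat v_j$ of $Y$, and unit vectors $\hat u_j$ parallel to $Q\Gamma^\dagger B_1\hat v_j$.

For the choice $k_1=2k_2+1$ recommended in [5], we have $\theta=0$, and the outputs are the singular vectors of (2). The next proposition explains the choice of $\theta$. Correcting a low-rank approximation by a sketch of its residual is an idea familiar from trace and norm estimation [16], [17].

**Proposition 1.** If $Q$ is fixed and $P_1$ is Gaussian, then $E(Y^TY)=A^TA$.

**Proof.** The matrices $\Gamma$ and $H$ are independent and Gaussian, and $E\|\Gamma^\dagger\|_F^2=k/(k_1-k-1)$. Hence
$$E(Y^TY)=S^TS+\Big(\frac{k}{k_1-k-1}+\theta^2(k_1-k)\Big)R^TR=A^TA.\qquad\square$$

### B. Error of One Singular Vector

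Fix an index $j$ for which $\sigma_j$ is positive and simple, and a number $t\ge1$. Define
$$\tau=\|R\|_F,\qquad \rho=\|R\|+\frac{\tau}{\sqrt{k_1}},\qquad g=\min\Big\{\sigma_j^2,\ \min_{i\ne j}|\sigma_i^2-\sigma_j^2|\Big\},\qquad \nu=\frac{\sigma_j^2}{g},$$
$$\Lambda=\sum_{i\ne j}\frac{\sigma_i^2}{|\sigma_i^2-\sigma_j^2|}+t\nu+\frac{\tau^2}{\sigma_j^2},\qquad \epsilon=\frac{\tau+\rho\sqrt{\nu\Lambda}}{\sigma_j\sqrt{k_1}}.\tag{5}$$
The sum in $\Lambda$ is essentially the relative rank of [14]. In this subsection, $C$ and $c$ are positive absolute constants.

**Theorem 1.** Let $A$ and $P_2$ be arbitrary and fixed, let $P_1$ be Gaussian, and let $1\le t\le ck_1$. With probability at least $1-Ce^{-t}$, Algorithm 1 satisfies
$$\sin\angle(\hat v_j,v_j)\le C\epsilon,\qquad \sin\angle(\hat u_j,u_j)\le C(\epsilon+\rho/\sigma_j).$$

**Remark 1.** Wedin's theorem gives a bound of order $\nu\rho/\sigma_j$. Theorem 1 replaces the factor $\nu$ by $1+\sqrt{\nu\Lambda/k_1}$. The matrix $P_2$ enters only through $R$, so it may be drawn from any of the asymmetric distributions considered in [1].

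The same proof, given in Appendix B, covers an additive-noise model that we need for the lower bound.

**Proposition 2.** Let $S$ and $R$ be fixed, where $S$ has $k_1$ rows, and let $Y=S+k_1^{-1/2}GR$ with $G$ Gaussian. Define (5) from the eigenpairs $(\sigma_i^2,v_i)$ of $S^TS+R^TR$. If $1\le t\le ck_1$ and $\epsilon\le c$, then with probability at least $1-Ce^{-t}$,
$$\sin\angle(v_j(Y),v_j)\le C\epsilon,\qquad \big|\sigma_j(Y)^2-\sigma_j^2-\tau^2/k_1\big|\le C\epsilon g .$$

### C. Compressible Images

From here on, constants may depend on $s$, except in Appendices A and B. Individual singular vectors are meaningful only when the singular values are separated, so we add a gap condition to the notion of compressibility in [1].

**Definition 1.** For $s>1/2$, the class $\mathcal C(s,J)$ consists of the $m\times n$ matrices with
$$\sigma_i\le 2i^{-s}\ \text{ for all } i,\qquad \sigma_i-\sigma_{i+1}\ge\tfrac12\big(i^{-s}-(i+1)^{-s}\big)\ \text{ for } i\le 2J.$$

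For $1\le J\le k_2\le k_1$, put $L=\log(2J)$ and
$$e_u=\Big(\frac J{k_2}\Big)^s\,\frac{\sqrt{k_1}+J\sqrt L}{\sqrt{k_1}},\qquad e_v=\Big(\frac J{k_2}\Big)^s\,\frac{\sqrt{k_2}+J\sqrt L}{\sqrt{k_1}}.\tag{6}$$

**Theorem 2.** Let $J\le k_2\le k_1$, with $3\le k_1\le m$ and $k_2\le n$. Let $P_1,P_2$ be independent and Gaussian. For each $A\in\mathcal C(s,J)$, with probability at least $3/4$, Algorithm 1 satisfies
$$\max_{j\le J}\sin\angle(\hat u_j,u_j)\le Ce_u,\qquad \max_{j\le J}\sin\angle(\hat v_j,v_j)\le Ce_v .$$

**Proof.** If $k_1$ is bounded, then $e_u$ and $e_v$ are bounded below and there is nothing to prove. So assume that $k_1$ is large. Note that $k\asymp k_2$.

For $k\ge4$ and $h=\lfloor k/2\rfloor$, Theorems 10.5 and 10.6 of [4] give
$$E\|R\|_F\lesssim\Big(\sum_{i>h}\sigma_i^2\Big)^{1/2},\qquad E\|R\|\lesssim\sigma_{h+1}+\Big(\frac1k\sum_{i>h}\sigma_i^2\Big)^{1/2}.$$
Thus $\tau\lesssim k_2^{1/2-s}$ and $\rho\lesssim k_2^{-s}$ with probability at least $0.9$. For $k<4$ these bounds follow from $\|A\|_F\lesssim1$. Condition on such a $P_2$.

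Let $j\le J$. Summing the gap condition gives $\sigma_j\asymp j^{-s}$ and
$$|\sigma_i-\sigma_j|\gtrsim\sigma_j\min\{1,|i-j|/j\}.$$
Hence $\nu\lesssim j$, and the sum in (5) is at most a constant times
$$\sum_{i\le 2j,\ i\ne j}\frac j{|i-j|}+\sum_{i>2j}(j/i)^{2s}\lesssim jL.$$
Also $\tau^2/\sigma_j^2\lesssim j^{2s}k_2^{1-2s}\le j$.

Take $t$ to be a large constant multiple of $L$, which is allowed because $J\le k_1$ and $k_1$ is large. Then $\Lambda\lesssim jL$, so $\epsilon\lesssim e_v$ and $\epsilon+\rho/\sigma_j\lesssim e_u$. Theorem 1 and a union bound over $j\le J$ finish the proof. $\square$

### D. Optimality over All Projections and Algorithms

A *DRP procedure* draws $(P_1,P_2)$ from any joint distribution that does not depend on $A$. It then applies any estimator, possibly randomized, to $(P_1,P_2,B_1,B_2)$.

**Theorem 3.** Let $J\le k_2\le k_1$, $m\ge Ck_1$ and $n\ge Ck_2$. For every DRP procedure there is an $A\in\mathcal C(s,J)$ such that
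$$\Pr\Big(\max_{j\le J}\sin\angle(\hat v_j,v_j)\ge c\min\{1,e_v\}\Big)\ge0.4 .$$
The same statement holds for the left singular vectors, with $e_u$ in place of $e_v$.

The proof is in Appendix C. Theorems 2 and 3 match in every parameter of (6), including the logarithm.

**Corollary 1.** Fix a tolerance $\epsilon_0>0$ below a constant depending on $s$. Let $k_1\ge k_2$, with $k_2$ sufficiently large, and let $m\ge Ck_1$, $n\ge Ck_2$. Let $J^*$ be the largest $J\le k_2$ for which some DRP procedure has the following property: for every $A\in\mathcal C(s,J)$, with probability at least $3/4$, it recovers the first $J$ left and right singular vectors with all sines at most $\epsilon_0$. Then
$$J^*\asymp\min\Big\{k_2,\ \Big(\frac{k_1k_2^{2s}}{\log k_2}\Big)^{1/(2s+2)}\Big\},\tag{7}$$
with constants depending on $s$ and $\epsilon_0$.

**Proof.** Since $e_v\le e_u$, recovery is possible when $e_u\le\epsilon_0/C$. It is impossible when $e_u\ge1$. The quantity
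$$e_u=(J/k_2)^s+J^{s+1}\sqrt{L}\big/\big(k_2^s\sqrt{k_1}\big)$$
increases with $J$. For $J$ comparable to the right side of (7), we have $L\asymp\log k_2$. Solving the two inequalities for $J$ gives (7). $\square$

## III. EXAMPLES

### A. Projections of Comparable Size

Let $k_1\asymp k_2\asymp k$. Table I lists the order of the number of resolved vectors.

**TABLE I**

| Data and method | General $s$ | $s=2$, logarithms omitted |
|---|---|---|
| $B_1$ alone, any method (at most) | $(k/\log k)^{1/2}$ | $k^{1/2}$ |
| Both, certified by Wedin's theorem | $k^{s/(s+1)}$ | $k^{2/3}$ |
| Both, optimal | $(k^{2s+1}/\log k)^{1/(2s+2)}$ | $k^{5/6}$ |

The first row concerns right singular vectors. It follows from Theorem 3 with $k_2=J$, since a method may ignore $B_2$. Faster decay does not improve this limit, whereas the exponent for two projections tends to one as $s$ grows.

### B. Projections of Unequal Size

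Fix $k_2$ and increase $k_1$. By (7), $J^*$ grows like $k_1^{1/(2s+2)}$ until $k_1\asymp k_2^2\log k_2$, when it becomes a constant fraction of $k_2$. Beyond that point, (6) shows that the right vectors continue to improve, while the error of the left vectors stays of order $(J/k_2)^s$.

## IV. CONCLUSIONS

We have determined, up to constants, how accurately double random projection can recover the leading singular vectors of images in $\mathcal C(s,J)$. With Gaussian projections and $k_1=2k_2+1$, the SVD of (2) is already optimal. One added block, shown in (4), gives optimality for the other sizes $k_1\ge k_2$.

Our upper bound requires $P_1$ to be Gaussian. Our lower bound is a minimax statement over the class. Its hard instances have leading singular values within a small fraction of a gap of $i^{-s}$, but we have not proved it for one exactly prescribed spectrum.

## REFERENCES

[1] Q. Zhang and R. J. Plemmons, "Image reconstruction from double random projection," *IEEE Trans. Image Process.*, 2014.

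[2] F. Woolfe, E. Liberty, V. Rokhlin, and M. Tygert, "A fast randomized algorithm for the approximation of matrices," *Appl. Comput. Harmon. Anal.*, 2008.

[3] K. L. Clarkson and D. P. Woodruff, "Numerical linear algebra in the streaming model," *STOC*, 2009.

[4] N. Halko, P.-G. Martinsson, and J. A. Tropp, "Finding structure with randomness," *SIAM Rev.*, 2011.

[5] J. A. Tropp, A. Yurtsever, M. Udell, and V. Cevher, "Practical sketching algorithms for low-rank matrix approximation," *SIAM J. Matrix Anal. Appl.*, 2017.

[6] Y. Nakatsukasa, "Fast and stable randomized low-rank matrix approximation," arXiv:2009.11392.

[7] E. N. Epperly and R. J. Webber, "Sharp analysis of sketched least squares and randomized low-rank approximation," arXiv:2605.19096.

[8] A. K. Saibaba, "Randomized subspace iteration: Analysis of canonical angles and unitarily invariant norms," *SIAM J. Matrix Anal. Appl.*, 2019.

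[9] Y. Dong, P.-G. Martinsson, and Y. Nakatsukasa, "Efficient bounds and estimates for canonical angles in randomized subspace approximations," *SIAM J. Matrix Anal. Appl.*, 2024.

[10] L. Lazzarino, H. Al Daas, and Y. Nakatsukasa, "Matrix perturbation analysis of methods for extracting singular values from approximate singular subspaces," preprint, 2024.

[11] R. Bhattacharjee, C. Musco, and D. Rutkowski, "Sublinear time eigenvector approximation via column sampling," arXiv:2608.00840.

[12] P.-Å. Wedin, "Perturbation bounds in connection with singular value decomposition," *BIT*, 1972.

[13] S. O'Rourke, V. Vu, and K. Wang, "Random perturbation of low rank matrices: Improving classical bounds," *Linear Algebra Appl.*, 2018.

[14] M. Jirak and M. Wahl, "Relative perturbation bounds with applications to empirical covariance operators," *Adv. Math.*, 2023.

[15] M. Wahl, "On the perturbation series for eigenvalues and eigenprojections," preprint, 2019.

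[16] R. A. Meyer, C. Musco, C. Musco, and D. P. Woodruff, "Hutch++: Optimal stochastic trace estimation," *SOSA*, 2021.

[17] T. Chen, D. Halikias, C. Musco, and D. Persson, "Hutch#: Optimal non-adaptive Frobenius norm estimation," arXiv:2609.28472.

[18] V. Koltchinskii and K. Lounici, "Concentration inequalities and moment bounds for sample covariance operators," *Bernoulli*, 2017.

[19] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," *Lecture Notes in Math.*, vol. 1206, 1986.

[20] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[21] M. Simchowitz, A. El Alaoui, and B. Recht, "Tight query complexity lower bounds for PCA via finite sample deformed Wigner law," *STOC*, 2018.

## APPENDIX A
## AUXILIARY ESTIMATES

The first lemma is a version of the weighted bounds in [14], [15].

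**Lemma 1.** Let $M\succeq0$ have eigenpairs $(\mu_i,x_i)$ in decreasing order. Suppose that $0<g\le\mu_j$ and $g\le|\mu_i-\mu_j|$ for all $i\ne j$. Put
$$d_i=\max\{|\mu_i-\mu_j|,g\},\qquad W=\sum_id_i^{-1/2}x_ix_i^T .$$
If $\Delta$ is symmetric and $\|W\Delta W\|\le\delta\le1/4$, then the ordered eigenpairs $(\mu_i',x_i')$ of $M+\Delta$ satisfy, for a suitable sign of $x_j'$,
$$|\mu_i'-\mu_i|\le\delta d_i\ \text{ for all }i,\qquad \|x_j'-x_j\|\le3\delta,\qquad \|M^{1/2}(x_j'-x_j)\|\le4\delta\sqrt{\mu_j}.$$

**Proof.** The functions $\phi_\pm(\mu)=\mu\pm\delta\max\{|\mu-\mu_j|,g\}$ are increasing, and $\phi_-(M)\preceq M+\Delta\preceq\phi_+(M)$. This proves the first claim.

Write $x_j'=\sum_i c_ix_i$ with $c_j\ge0$, and let $h^2=\sum_{i\ne j}d_ic_i^2$. For $i\ne j$ we have $(\mu_j'-\mu_i)c_i=x_i^T\Delta x_j'$ and $|\mu_j'-\mu_i|\ge(1-\delta)d_i$. Hence
$$(1-\delta)h\le\|W\Delta x_j'\|\le\delta\|W^{-1}x_j'\|\le\delta(h+\sqrt g),$$
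so $h\le2\delta\sqrt g$. Therefore $\|x_j'-x_j\|^2\le2h^2/g\le8\delta^2$. Since $\mu_i\le\mu_j+d_i$, we also get $\|M^{1/2}(x_j'-x_j)\|^2\le8\delta^2\mu_j+h^2\le12\delta^2\mu_j$. $\square$

For $t\ge1$, write $[F]=\|F\|_F+\sqrt t\,\|F\|$. The last estimate below is a weighted form of the covariance bound in [18].

**Lemma 2.** Let $Z=F_1GF_2$, with $F_1,F_2$ fixed and $G$ Gaussian. With probability at least $1-3e^{-t}$,
$$\|Z\|\lesssim\|F_1\|[F_2]+[F_1]\|F_2\|,\qquad \|Z\|_F\lesssim[F_1]\|F_2\|_F,\tag{8}$$
$$\big\|Z^TZ-\|F_1\|_F^2F_2^TF_2\big\|\lesssim\|F_1\|\|F_1\|_F\|F_2\|[F_2]+\|F_1\|^2[F_2]^2.\tag{9}$$

**Proof.** By Markov's inequality, it suffices to prove these bounds for the $L^t$ norms. For (8), they follow from Chevet's inequality and Gaussian concentration [4, Props. 10.1, 10.3].

Let $\Xi=F_1^TF_1$, and let $\tilde G$ be an independent copy of $G$. The Maurey–Pisier inequality [19] states that
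$$\|f(G)-Ef(G)\|_{L^t}\le\tfrac\pi2\|Df(G)\tilde G\|_{L^t}.$$
It reduces (9) to a bound on $F_2^T\tilde G^T\Xi GF_2$. Applying (8) in $\tilde G$ gives a constant times
$$\|F_2\|\,\|\Xi GF_2\|_F+[F_2]\,\|\Xi GF_2\|.$$
Applying (8) and its transpose in $G$ then gives $\|\Xi\|_F\|F_2\|[F_2]+\|\Xi\|[F_2]^2$. Finally, $\|\Xi\|_F\le\|F_1\|\|F_1\|_F$. $\square$

We also use two standard facts.

**(W)** [12] Take the left singular subspace of $F$ for singular values at most $1/4$, zeros included, and that of $F'$ for singular values at least $1/2$. The product of their orthogonal projectors has norm at most $4\|F-F'\|$. The same holds for the right subspaces.

**(G)** [20] For $p\ge q$, the singular values of a $p\times q$ Gaussian matrix lie within $\sqrt q+x$ of $\sqrt p$ with probability at least $1-2e^{-x^2/2}$.

## APPENDIX B
## PROOF OF THEOREM 1 AND PROPOSITION 2

Scale so that $\sigma_j=1$. Put $\omega=k_1^{-1/2}$, $\lambda_i=\sigma_i^2$ and $M=S^TS+R^TR$. Then
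$$\epsilon=\omega\tau+\omega\rho\sqrt{\nu\Lambda},\qquad \omega\tau\le\rho,\qquad t\nu\le\Lambda,\qquad\tau^2\le\Lambda .\tag{10}$$
We may assume that $\epsilon$ is below a small absolute constant, since Theorem 1 is otherwise trivial. We intersect a bounded number of events, each of probability at least $1-Ce^{-t}$.

Let $d_i$ and $W$ be as in Lemma 1 for $M$. Then
$$\|W\|^2=\nu,\qquad\min\{\lambda_i,1\}\le\lambda_i/d_i\le2\nu,\qquad\sum_i\lambda_i/d_i\le\Lambda.\tag{11}$$

**Step 1: Separating the rows.** Rotate the rows of $S$ so that they are orthogonal. In Theorem 1 this amounts to rotating the basis $Q$, which does not change the outputs. In Proposition 2 it does not change the law of $Y^TY$.

Let $S_+$ consist of the $r$ rows of norm greater than $1/4$, and let $S_-$ consist of the others. Since $S^TS\preceq M$, (11) gives
$$r\le r_0:=\#\{i:\sigma_i>1/4\}\le16\Lambda,\qquad\|S_-\|_F^2\le\Lambda .$$
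We claim that, after padding $S_-$ with zero rows, we may write
$$Y=\begin{bmatrix}S_++N_+\\ S_-+N_-\end{bmatrix},\qquad N_-=\Omega_-H_-R,\qquad N_+=\Omega_+H_+R'.\tag{12}$$
Here $\Omega_-,H_-,\Omega_+,H_+$ are independent, $H_\pm$ are Gaussian, and $R'$ depends only on $(\Omega_-,H_-)$.

In Proposition 2, take $\Omega_+=\omega I_r$, $\Omega_-=\omega I_{k_1-r}$ and $R'=R$.

In Theorem 1, split $\Gamma=[\Gamma_+,\Gamma_-]$ accordingly. Let $O$ be an orthonormal basis of $\operatorname{range}(\Gamma_+)^\perp$, and put $\bar\Gamma=O^T\Gamma_-$ and $H_-=O^TH$. Eliminating the first $r$ unknowns from the least-squares problem gives
$$\Gamma^\dagger H=\begin{bmatrix}\Gamma_+^\dagger(H-\Gamma_-\bar\Gamma^\dagger H_-)\\ \bar\Gamma^\dagger H_-\end{bmatrix},\qquad (I-\Gamma\Gamma^\dagger)H=O(I-\bar\Gamma\bar\Gamma^\dagger)H_- .$$
Dropping the factor $O$ changes neither $Y^TY$ nor the first $k$ rows of $Y$. So (12) holds with
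$$\Omega_-=\begin{bmatrix}\bar\Gamma^\dagger\\ \theta(I-\bar\Gamma\bar\Gamma^\dagger)\end{bmatrix},\qquad R'=\begin{bmatrix}R\\-\bar\Gamma^\dagger H_-R\end{bmatrix},$$
$$\Omega_+=(\Gamma_+^T\Gamma_+)^{-1/2},\qquad H_+=\Omega_+\Gamma_+^T[H,\Gamma_-].$$
Given $\Gamma_+$, the matrix $[\Gamma_+\Omega_+,O]$ is orthogonal. Hence $\Gamma_+,H_+,\bar\Gamma,H_-$ are independent and Gaussian, as claimed.

In both models,
$$\|\Omega_\pm\|\lesssim\omega,\qquad\big|\|\Omega_-\|_F^2-1\big|\lesssim\omega\sqrt t+\omega^2r.\tag{13}$$
For Proposition 2 this is immediate. For Theorem 1, the first bound follows from (G) and $k<k_1/2$.

For the second, each of the $k-r$ diagonal entries of $(\bar\Gamma^T\bar\Gamma)^{-1}$ is distributed as $1/\chi^2_{k_1-k+1}$. Its mean is $1/(k_1-k-1)$, and its centered $L^t$ norm is $O(\omega^3\sqrt t)$ for $t\le ck_1$. Thus $\|\Omega_-\|_F^2$ has mean $1-r/(k_1-k-1)$ and centered $L^t$ norm $O(\omega\sqrt t)$. This proves (13).

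In particular $[\Omega_-]\lesssim1$, and (8) gives
$$\|N_-\|+\|R'\|\lesssim\rho,\qquad\|N_-\|_F+\|R'\|_F\lesssim\tau,\qquad\|N_+\|\lesssim\omega(\tau+\rho\sqrt{r+t})\lesssim\epsilon.\tag{14}$$

**Step 2: Adding $N_-$ in the right Gram matrix.** Let $Y_0$ be the matrix (12) without $N_+$. Then
$$Y_0^TY_0-M=(S_-^TN_-+N_-^TS_-)+\big(N_-^TN_--\|\Omega_-\|_F^2R^TR\big)+\big(\|\Omega_-\|_F^2-1\big)R^TR.\tag{15}$$
Both $R^TR$ and $S_-^TS_-$ are bounded above by $M$. So (11) gives
$$[RW]+[S_-W]\lesssim\sqrt\Lambda,\qquad\|RW\|\lesssim\sqrt\nu\min\{1,\rho\}.$$

Split $W=W_1+W_2$, where $W_1$ contains the terms with $\sigma_i\ge1/2$. Then $\|W_1\|_F^2\le4\Lambda$ and $\|W_2\|\lesssim1$. Fact (W), applied to the stacked matrices $\binom S0$ and $\binom SR$, gives $\|S_-W_1\|\le\rho\sqrt\nu$. Consequently,
$$\omega[RW]\lesssim\omega(\tau+\rho\sqrt\Lambda)\le\epsilon,\qquad\|S_-W\|\lesssim1+\rho\sqrt\nu .$$

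Multiply (15) by $W$ on both sides. By (8), (9) and (13), its three terms are bounded, up to constants, by
$$\omega\big(\|S_-W\|[RW]+[S_-W]\|RW\|\big)\lesssim\omega[RW]+\omega\rho\sqrt{\nu\Lambda}\lesssim\epsilon,$$
$$\omega\|RW\|[RW]+\omega^2[RW]^2\lesssim\epsilon+\epsilon^2,$$
$$(\omega\sqrt t+\omega^2r)\|RW\|^2\lesssim\omega\rho\nu\sqrt t+\omega^2\rho^2\nu\Lambda\le\epsilon+\epsilon^2 .$$
Let $(\lambda_i',v_i')$ be the eigenpairs of $Y_0^TY_0$. Lemma 1 gives
$$|\lambda_i'-\lambda_i|\lesssim\epsilon d_i,\qquad\|v_j'-v_j\|+\|M^{1/2}(v_j'-v_j)\|\lesssim\epsilon.\tag{16}$$

**Step 3: Weights for the left Gram matrix.** By (16), $\lambda_j'\ge3/4$ and $|\lambda_i'-\lambda_j'|\ge d_i/2$ for $i\ne j$. The matrices $Y_0Y_0^T$ and $Y_0^TY_0$ have the same nonzero eigenvalues. So Lemma 1 applies to $Y_0Y_0^T$ with gap parameter $g/2$. Call its weights $d_i'$ and its weight matrix $W'$.

We have $\lambda_i'/d_i'\le2\lambda_i/d_i+1$ for all $i$. For $i>r_0$ we also have $d_i'\gtrsim1$. Since $S_+$ has rank at most $r_0$,
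$$\sum_{i>r_0}\lambda_i'\le\|S_-+N_-\|_F^2\lesssim\Lambda .$$
It follows that
$$\|Y_0^TW'\|\lesssim\sqrt\nu,\qquad[Y_0^TW']\lesssim\sqrt\Lambda.\tag{17}$$

Let $W_+$ be the first $r$ rows of $W'$, and $W_-$ the remaining rows. Split $W'$ at the singular value $1/2$, as in Step 2. The part for small singular values has bounded spectral norm. The part for large singular values has spectral norm $O(\sqrt\nu)$ and, by (17), Frobenius norm $O(\sqrt\Lambda)$. Its lower rows have spectral norm $O(\rho\sqrt\nu)$, by (W) applied to $\binom{S_+}{S_-}$ and $Y_0$. Since $r\lesssim\Lambda$, we obtain
$$\|W_+\|\lesssim\sqrt\nu,\qquad[W_+]\lesssim\sqrt\Lambda,\qquad\|W_-\|\lesssim1+\rho\sqrt\nu.\tag{18}$$

**Step 4: Adding $N_+$ in the left Gram matrix.** Condition on $(\Omega_-,H_-)$, and put $\beta=\omega^2\|R'\|_F^2$. Then $\beta\lesssim\omega^2\tau^2\le\min\{\epsilon^2,\epsilon\rho,\rho^2\}$. We apply Lemma 1 to
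$$\Delta=YY^T-\beta I-Y_0Y_0^T,$$
noting that the shift by $\beta I$ changes no eigenvector. The matrix $W'\Delta W'$ is the sum of the following four contributions.

(a) The term $W_+^TN_+Y_0^TW'$ and its transpose. By (8), (17) and (18), their norms are $O(\omega\rho\sqrt{\nu\Lambda})=O(\epsilon)$.

(b) The term $W_+^T(N_+N_+^T-\|R'\|_F^2\Omega_+^2)W_+$. By (9) with $F_1=R'^T$ and $F_2=\Omega_+W_+$, its norm is at most a constant times
$$\omega^2\big(\rho\tau\sqrt{\nu\Lambda}+\rho^2\Lambda\big)\lesssim\epsilon^2 .$$

(c) The term $W_+^T(\|R'\|_F^2\Omega_+^2-\beta I)W_+$. It vanishes in Proposition 2. In Theorem 1, put $X=\omega^2\Gamma_+^T\Gamma_+-I$. The term then equals
$$\beta\,W_+^T\big(-X+X(I+X)^{-1}X\big)W_+ .$$
By (9), $\|W_+^TXW_+\|\lesssim\omega\sqrt{\nu\Lambda}+\omega^2\Lambda$ and $\|X\|\lesssim\omega\sqrt{r+t}\lesssim\omega\sqrt\Lambda$. By (13), $\|(I+X)^{-1}\|\lesssim1$. So the norm of this term is at most a constant times $\beta(\omega\sqrt{\nu\Lambda}+\omega^2\nu\Lambda)\lesssim\epsilon^2$.

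(d) The term $-\beta W_-^TW_-$. Its norm is at most a constant times $\omega^2\tau^2(1+\rho^2\nu)\lesssim\epsilon^2$, because $\tau^2\le\Lambda$.

Let $\hat y$ and $y'$ be the $j$th left singular vectors of $Y$ and $Y_0$. Lemma 1 and (16) now give
$$|\sigma_j(Y)^2-\beta-1|\lesssim\epsilon g,\qquad\|\hat y-y'\|+\|Y_0^T(\hat y-y')\|\lesssim\epsilon.\tag{19}$$

**Step 5: Conclusion.** By (14), (16) and (19),
$$Y^T\hat y=Y_0^Ty'+O(\epsilon)=v_j+O(\epsilon).$$
The left side is parallel to the $j$th right singular vector of $Y$, which proves both bounds on right vectors. In Proposition 2 we have $\beta=\tau^2/k_1$, so (19) completes its proof.

In Theorem 1, $\hat u_j$ is parallel to $Q$ times the first $k$ coordinates of $\hat y$. Since $y'=Y_0v_j'/\sqrt{\lambda_j'}$, this vector equals
$$\frac{QSv_j'}{\sqrt{\lambda_j'}}+O(\epsilon+\rho)=\frac{Av_j'}{\sqrt{\lambda_j'}}+O(\epsilon+\rho)=u_j+O(\epsilon+\rho).$$
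The last equality uses the weighted bound in (16). $\square$

## APPENDIX C
## PROOF OF THEOREM 3

We use a signal plus Gaussian noise, a familiar hard instance for matrix-vector problems [21]. We then make changes to the noise that preserve both its law and the data.

Choose $\kappa$ small depending on $s$, then an integer $K$ large, and then $c_1$ small. Implicit constants depend on $s$ only.

**Step 1: A random image.** Put $m_0=Kk_1$, $n_0=Kk_2$, $\mathcal I=\{\lceil J/2\rceil,\dots,2J+1\}$ and
$$\eta=c_1\min\big\{k_2^{-s}k_1^{-1/2},\ J^{-s-1}L^{-1/2}\big\}.$$
Since $J\le k_2$, a small enough $c_1$ makes $\eta\sqrt{m_0}$ an arbitrarily small multiple of $(n_0+J)^{-s}$. It also ensures that $\eta^2m_0n_0\le J^{1-2s}$.

Let $U\in\mathbb R^{m_0\times|\mathcal I|}$ and $V\in\mathbb R^{n_0\times|\mathcal I|}$ be uniformly distributed orthonormal frames, with columns $U_i,V_i$ for $i\in\mathcal I$. Let $G\in\mathbb R^{m_0\times n_0}$ be Gaussian. These three matrices are independent of each other and of the procedure. Define
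$$F=\sum_{i\in\mathcal I}\big(i^{-2s}-\eta^2(m_0+n_0)\big)^{1/2}U_iV_i^T+\eta G,\qquad A=\operatorname{diag}(i^{-s})_{i<\lceil J/2\rceil}\oplus F\oplus0 .$$
Number the singular triples $(\sigma_i,u_i,v_i)$ of $F$ starting from $\lceil J/2\rceil$.

Apply Proposition 2 to $F$, with $m_0$ in place of $k_1$, with $R=\eta\sqrt{m_0}\,I_{n_0}$, and with $t$ a large constant multiple of $L$. The eigenvalues of $S^TS+R^TR$ are $i^{-2s}-\eta^2n_0$ for $i\in\mathcal I$, and $\eta^2m_0$ otherwise. The shift $\tau^2/m_0$ equals $\eta^2n_0$. For each $i\in\mathcal I$,
$$g\asymp J^{-2s-1},\qquad\nu\lesssim J,\qquad\Lambda\lesssim JL,\qquad\epsilon\lesssim\eta J^s(\sqrt{n_0}+J\sqrt L)\lesssim c_1\sqrt K .$$
Use a union bound, the estimate $\|G\|\le3\sqrt{m_0}$ from (G), and the relation $u_i=Fv_i/\sigma_i$. With probability at least $0.99$ and for suitable signs, we get
$$|\sigma_i-i^{-s}|\le\kappa J^{-s-1},\qquad\|u_i-U_i\|\le\kappa,\qquad\|v_i-V_i\|\le\kappa\qquad(i\in\mathcal I),\tag{20}$$
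and the remaining singular values of $F$ are at most $(n_0+J)^{-s}$. Call $G$ *good* in this case. Since $A$ has rank at most $n_0+J$, a good $G$ gives $A\in\mathcal C(s,J)$, and our numbering agrees with that of $A$.

**Step 2: Unobserved directions.** Restrict the columns of $P_1$ and $P_2$ to the coordinates of the block $F$. Let $\mathcal P_1\subset\mathbb R^{m_0}$ and $\mathcal P_2\subset\mathbb R^{n_0}$ be their spans, with orthogonal projectors $\Pi_1,\Pi_2$.

Write $U$ and $V$ as polar factors of Gaussian matrices. Since $|\mathcal I|\le3k_2$, fact (G) shows that $\|\Pi_1U\|,\|\Pi_2V\|\lesssim K^{-1/2}$ with probability at least $0.99$. For large $K$, both norms are at most $\kappa$.

On this event, let $p_i$ and $q_i$ be the columns of the polar factors of $(I-\Pi_1)U$ and $(I-\Pi_2)V$. They form orthonormal families in $\mathcal P_1^\perp$ and $\mathcal P_2^\perp$, and they do not depend on $G$. They lie within $2\kappa$ of $U_i$ and $V_i$. So for good $G$,
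$$\|u_i-p_i\|\le3\kappa,\qquad\|v_i-q_i\|\le3\kappa.\tag{21}$$

Consider three maps $G\mapsto G'$, each taken to be the identity outside this event.

1. Among the independent standard normal coefficients $p_i^TGq_{i+1}$, $\lceil J/2\rceil\le i\le J$, reverse the sign of the one with the largest modulus.
2. Set $G'=G-2p_Jp_J^TG\Pi$, where $\Pi$ projects onto $(\mathcal P_2+\mathbb Rq_J)^\perp$.
3. Use the analogue of map 2 with rows and columns exchanged.

Conditionally on $U,V,P_1,P_2$, each map preserves the law of $G$. Each changes $F$ into
$$F'=F+\zeta\,pq^T,$$
with unit vectors $p\perp\mathcal P_1$ and $q\perp\mathcal P_2$. Hence $B_1$ and $B_2$ do not change. With probability at least $0.99$, the three maps satisfy, respectively,
$$|\zeta|\gtrsim\eta\sqrt L,\qquad|\zeta|\gtrsim\eta\sqrt{k_2},\qquad|\zeta|\gtrsim\eta\sqrt{k_1}.\tag{22}$$
The first bound concerns the maximum of at least $J/2$ independent normal variables. The other two concern the lengths of Gaussian vectors.

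**Step 3: The singular vectors move.** Suppose that $G$ and $G'$ are both good, and mark the singular triples of $F'$ with primes. All singular values indexed by $\mathcal I$ have order $J^{-s}$, as do $\|F\|$ and $\|F'\|$.

For map 1, let $j$ be the selected index and $l=j+1$, so that $p=p_j$ and $q=q_l$. Put
$$x=u_j'^T(F'-F)v_l,\qquad y=u_l^T(F'-F)v_j' .$$
By (21), $|x|\ge(1-3\kappa)^2|\zeta|$ and $|y|\le9\kappa^2|\zeta|$. The singular-vector equations give
$$(\sigma_j'^2-\sigma_l^2)\,v_l^Tv_j'=\sigma_j'x+\sigma_ly,\qquad(\sigma_j'^2-\sigma_l^2)\,u_l^Tu_j'=\sigma_lx+\sigma_j'y .$$
By (20), $|\sigma_j'^2-\sigma_l^2|\lesssim J^{-2s-1}$. Since $v_l\perp v_j$ and $u_l\perp u_j$, for small $\kappa$ we conclude that
$$\min\{\sin\angle(v_j,v_j'),\ \sin\angle(u_j,u_j')\}\gtrsim|\zeta|J^{s+1}.\tag{23}$$

For map 2, we have $p=p_J$ and $q\perp q_J$, so $|q^Tv_J'|\le3\kappa$. The identity $F'^TF'-F^TF=\zeta qp^TF'+\zeta F^Tpq^T$ gives
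$$q^T(\sigma_J^2I-F^TF)v_J'=\zeta\sigma_J'\,p^Tu_J'+\big(\sigma_J^2-\sigma_J'^2+\zeta\,p^TFq\big)\,q^Tv_J' .$$
The first term on the right has modulus of order $|\zeta|J^{-s}$. The second is $O(\kappa|\zeta|J^{-s})$, because $|\sigma_J-\sigma_J'|\le|\zeta|$. The left side has modulus at most $\|F\|^2\sin\angle(v_J,v_J')$. Therefore
$$\sin\angle(v_J,v_J')\gtrsim|\zeta|J^s.\tag{24}$$
Transposing this argument gives the same bound for the left vectors under map 3.

**Step 4: Conclusion.** For the right vectors, use map 1 if $J\sqrt L\ge\sqrt{k_2}$, and map 2 otherwise. By (22)–(24), with probability at least $0.96$, the two images lie in $\mathcal C(s,J)$, produce the same data, and satisfy
$$\max_{j\le J}\sin\angle(v_j,v_j')\gtrsim\eta J^s\big(\sqrt{k_2}+J\sqrt L\big)\ge c_1\min\{1,e_v\}.$$

Run the estimator on both images with the same internal randomness, so that it returns the same vectors. The sine of the angle is a metric on lines. Hence, on at least one of the two images, the error is at least half of this separation.

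The two images have the same conditional law. So, with probability at least $0.48$, the random image $A$ belongs to $\mathcal C(s,J)$ and the error is at least $c\min\{1,e_v\}$. By averaging, some fixed $A\in\mathcal C(s,J)$ has failure probability at least $0.4$.

For the left vectors, use maps 1 and 3 in the same way. $\square$
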